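# Critical Exponents for the Resolvent Parameters in a Viscosity Projection Scheme for Class 𝔗 Mappings

Claude

*Autonomous unpublished manuscript*

***Abstract*—Witthayarat and Kumam proposed a viscosity scheme with a half-space projection for equilibrium problems and class 𝔗 mappings. They assume that its resolvent parameters $r_n$ stay away from zero. We determine how fast $r_n$ may vanish. For weights $\alpha_n=n^{-a}$, $0<a\le1$, and $r_n=n^{-b}$, $b\ge0$, the scheme converges to a solution for all consistent problems of a class if and only if $b\le1$ and $b<pa$. The exponent is $p=1/2$ in the general setting. It is $p=1$ if the equilibrium problem is a convex minimization problem, and also if the class 𝔗 mappings are absent. For unconstrained convex minimization alone, with a $\nu$-Hölder gradient and $0<\nu<1$, it is $p=(1+\nu)/(1-\nu)$. This last range cannot be reached without the projection. The lower bounds come from explicit examples in the plane. The matching convergence theorem holds in every real Hilbert space and for every contraction.**

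***Index Terms*—Class 𝔗 mapping, Equilibrium problem, Viscosity projection method, Hölder gradient, Lower bound.**

## I. Introduction

Let $H$ be a real Hilbert space and let $C\subset H$ be nonempty, closed and convex. We write $\mathrm{Fix}(S)$ for the fixed point set of $S:H\to H$, and put $H(x,y)=\{w:\langle w-y,x-y\rangle\le0\}$. The following kinds of mappings will be used.

- $S$ belongs to the class $\mathfrak T$ if $\mathrm{Fix}(S)\subset H(x,Sx)$ for every $x$; see [5].
- $S$ is $\rho$-strongly quasi-nonexpansive if $\|Sx-q\|^2\le\|x-q\|^2-\rho\|x-Sx\|^2$ for all $x\in H$ and $q\in\mathrm{Fix}(S)$. The class $\mathfrak T$ is the case $\rho=1$.
- $f:H\to H$ is a $\kappa$-contraction if it is Lipschitz with constant $\kappa<1$. We put $\mu=1-\kappa$.
- $A:H\to H$ is $\nu$-Hölder on bounded sets if every bounded set has a constant $L$ with $\|Ax-Ay\|\le L\|x-y\|^\nu$ on that set.

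The viscosity method
$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Sx_n$$
goes back to Halpern [2] for constant $f$, and to Moudafi [3] and Xu [4] for contractions. In 2007, Takahashi and Takahashi [6] combined it with the resolvent of an equilibrium problem. Quasi-nonexpansive mappings were treated by Maingé [7], and sequences of them by Aoyama and Kohsaka [9].

In 2013, Dong and He [8] sought to speed up the method by projecting $f(x_n)$ onto a half-space:
$$x_{n+1}=\alpha_nP_{H(x_n,S_nx_n)}f(x_n)+(1-\alpha_n)S_nx_n .$$
In the same year, Witthayarat and Kumam [1] added a bifunction $F$:
$$\begin{cases}u_n\in C,\quad F(u_n,y)+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad\forall y\in C,\\ x_{n+1}=\alpha_nP_{H(x_n,S_nu_n)}f(x_n)+(1-\alpha_n)S_nu_n.\end{cases}\tag{1}$$
Their theorem asserts strong convergence when $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\sum|\alpha_{n+1}-\alpha_n|<\infty$ and $\liminf r_n>0$.

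We ask how far the last condition can be relaxed. For regular parameter sequences, the borderline is $r_n\asymp\alpha_n^p$, with $p$ as follows.

| Class | Additional assumptions | $p$ |
|---|---|---|
| (a) | none | $1/2$ |
| (b) | $F(x,y)=g(y)-g(x)$, with $g$ convex and lower semicontinuous | $1$ |
| (c) | $S_n=I$ | $1$ |
| (d) | both (b) and (c); $C=H$; $g$ differentiable; $\nabla g$ $\nu$-Hölder on bounded sets, $0<\nu<1$ | $\frac{1+\nu}{1-\nu}$ |

The exponent in (d) is caused by the half-space. The projection keeps $f$ from raising $g$ to first order, so $r_n$ may be much smaller than $\alpha_n$. However, the iterates can zigzag across a valley of $g$ with amplitude $\alpha_n^{1/(1-\nu)}$, and this cancels the progress of the resolvent when $r_n=O(\alpha_n^p)$. The gain is lost, even for linear data, if we admit one projection $S_n$, a constraint set $C$, or a skew operator.

The closest earlier work is [10]. For the scheme without the half-space, it obtains convergence from a smallness condition on $\alpha_n/r_n^2$, or on $\alpha_n/r_n$ under an extra assumption. Thus the exponents $1/2$ and $1$ are known for that scheme, and our convergence proofs for (a)–(c) adapt familiar arguments. In particular, the monotonicity condition that we use in (c) plays the role of the bounded variation condition in [11]. The new points are the lower bounds for (1) and both halves of (d). A similar projection appears in dynamic barrier methods for smooth bilevel optimization [12], where the upper level is a gradient; here $I-f$ need not be one. The device of comparing a Hölder remainder with a quadratic term comes from universal gradient methods [13].

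We do not use the proof in [1]. It relies on the solutions lying in $H(x_n,S_nu_n)$, which can fail for a composition of two mappings. For instance, projecting $x=(0,1)$ onto the diagonal and then onto the first axis gives $y=(1/2,0)$, and $0\notin H(x,y)$. Theorem III.2 below contains the theorem stated in [1], without the condition on $\sum|\alpha_{n+1}-\alpha_n|$.

## II. Preliminaries

**Definition II.1.** A sequence $\{S_n\}$ satisfies *condition (Z)* if, whenever $\{w_n\}$ is bounded and $\|w_n-S_nw_n\|\to0$, all weak cluster points of $\{w_n\}$ lie in $\bigcap_n\mathrm{Fix}(S_n)$.

If there is a common fixed point, condition (Z) also applies along subsequences: put that point at the remaining indices.

The bifunction $F:C\times C\to\mathbb R$ is assumed to satisfy, for all $x,y,w\in C$:

(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}F(tw+(1-t)x,y)\le F(x,y)$;

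(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

Put $EP(F)=\{x\in C:F(x,y)\ge0\ \forall y\in C\}$.

**Lemma II.2** ([14]). *For $r>0$ and $x\in H$ there is exactly one $T_rx\in C$ such that*
$$F(T_rx,y)+\tfrac1r\langle y-T_rx,T_rx-x\rangle\ge0\quad\forall y\in C.$$
*The mapping $T_r$ is firmly nonexpansive, and $\mathrm{Fix}(T_r)=EP(F)$ is closed and convex.*

The next facts are also standard.

**Lemma II.3.**

1. *$\left\langle\frac{x-T_rx}{r}-\frac{x'-T_tx'}{t},\,T_rx-T_tx'\right\rangle\ge0$ for all $x,x'\in H$ and $r,t>0$.*
2. *If $u_k=T_{t_k}x_k\rightharpoonup w$ and $(x_k-u_k)/t_k\to0$, then $w\in EP(F)$.*
3. *If $EP(F)\neq\emptyset$, then $T_tx\to P_{EP(F)}x$ as $t\to\infty$.*

*Proof:* For 1, add the two defining inequalities and use (A2).

For 2, (A2) gives $F(y,u_k)\le\langle y-u_k,u_k-x_k\rangle/t_k\to0$. Hence $F(y,w)\le0$ for all $y\in C$, by (A4). With $y_s=sy+(1-s)w$ we get $0=F(y_s,y_s)\le sF(y_s,y)$, and (A3) gives $F(w,y)\ge0$.

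For 3, let $q=P_{EP(F)}x$. Then $\|T_tx-q\|^2\le\|x-q\|^2-\|x-T_tx\|^2$. By 2, the weak cluster points of $T_tx$ lie in $EP(F)$, so $\liminf\|x-T_tx\|\ge\|x-q\|$. ∎

**Lemma II.4** (cf. [15]). *Let $e_n\ge0$ and $e_{n+1}\le(1-c_n)e_n+c_n\sigma_n$ for large $n$, where $c_n\in[0,1]$ and $\sum c_n=\infty$. Then $\limsup e_n\le\max\{0,\limsup\sigma_n\}$.*

Finally, the projection $d$ of a vector $w$ onto the cone $\{d:\langle d,N\rangle\le0\}$ satisfies
$$d=w-\tau N,\qquad\tau\ge0,\qquad\tau\|N\|\le\|w\|,\qquad\langle w,d\rangle=\|d\|^2.\tag{2}$$
Scheme (1) can therefore be written as
$$u_n=T_{r_n}x_n,\qquad y_n=S_nu_n,\qquad x_{n+1}=y_n+\alpha_nd_n,\tag{3}$$
where $d_n$ is the projection of $f(x_n)-y_n$ onto $\{d:\langle d,x_n-y_n\rangle\le0\}$. We start at $n=1$, from any $x_1\in H$.

## III. Main result

The first lemma supplies a Lyapunov function for class (d).

**Lemma III.1.** *Let $g$ be as in (d), let $g(z)=\min g=0$, and let $p=(1+\nu)/(1-\nu)$. Let $f$ be a $\kappa$-contraction and $D$ the closed ball of radius $R$ about $z$. Denote by $v(u)$ the projection of $u-f(u)$ onto $\{v:\langle v,\nabla g(u)\rangle\ge0\}$.*

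*For each $\gamma>0$ there are a constant $C_0$ and a Lipschitz function $\Phi:D\to\mathbb R$ with $|\Phi-g|\le\gamma$ such that, whenever $u\in D$ and $g(u)\ge\gamma$:*

1. *if $0\le\alpha\le\mu/16$ and $u^+=u-\alpha v(u)\in D$, then $\Phi(u^+)\le\Phi(u)+C_0\alpha^p$;*
2. *if $r>0$ and $x=u+r\nabla g(u)\in D$, then $\Phi(u)\le\Phi(x)-\frac{\gamma}{2R}\|x-u\|$.*

*Proof:* The mapping $B=I-f$ is $\mu$-strongly monotone and 2-Lipschitz. For $c\ge0$ let $z_c$ be the fixed point of the contraction $P_{\{g\le c\}}f$, so that
$$\langle Bz_c,y-z_c\rangle\ge0\quad\text{whenever }g(y)\le c.\tag{4}$$
Taking $y=z$ gives $\|z_c-z\|\le\|Bz\|/\mu$. Put $K=2/\mu$ and
$$Q_c(u)=\langle Bz_c,u-z_c\rangle+K\|u-z_c\|^2,\qquad E(u)=\inf_{c\ge0}\{Q_c(u)+M|g(u)-c|\},$$
where $M>0$ is chosen below. The functions under the infimum are uniformly Lipschitz and uniformly bounded below on $D$. Hence $E$ is Lipschitz and bounded on $D$.

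Fix $u\in D$ with $g(u)\ge\gamma$. Convexity gives $\|\nabla g(u)\|\ge\gamma/R$. Write
$$v=v(u),\quad V=\|v\|,\quad\delta=\|u-z_c\|,\quad h=\langle Bz_c,u-z_c\rangle,\quad\Delta=|g(u)-c|.$$
By (2), $\langle Bu,v\rangle=V^2$ and $v=Bu+t\nabla g(u)$ with $0\le t\le R\|Bu\|/\gamma$. We claim that, for some $C_1>0$ independent of $u$, $c$ and $M$,
$$h\ge-C_1\Delta,\qquad\langle v,u-z_c\rangle\ge\mu\delta^2+h-C_1\Delta.\tag{5}$$
If $c\ge g(u)$, then $h\ge0$ by (4). Otherwise apply (4) to $y=z+\frac{c}{g(u)}(u-z)$, which satisfies $\|u-y\|\le R\Delta/\gamma$. This proves the first inequality. The second follows from strong monotonicity, the bound on $t$, and $\langle\nabla g(u),u-z_c\rangle\ge g(u)-c$.

For $c=g(u)$, (5) gives $\delta\le V/\mu$ and $h\le V^2/\mu$. Thus, with $C_2=1/\mu+K/\mu^2$, the infimum defining $E(u)$ may be restricted to the nonempty set of $c$ for which
$$Q_c(u)+M\Delta\le C_2V^2.$$
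Choose $M=C_1+32KC_1C_2$. By (5), each such $c$ satisfies $4KC_1\Delta\le V^2/8$. Also $\langle Bz_c,v\rangle\ge V^2-2\delta V$ and $K\alpha\le1/8$. Therefore
$$\begin{aligned}Q_c(u^+)-Q_c(u)&=-\alpha\langle Bz_c,v\rangle-2K\alpha\langle v,u-z_c\rangle+K\alpha^2V^2\\&\le\alpha\left(-V^2+2\delta V-4\delta^2+4KC_1\Delta+K\alpha V^2\right)\le-\tfrac12\alpha V^2.\end{aligned}$$
Taking the infimum over these $c$, we obtain
$$E(u^+)\le E(u)-\tfrac12\alpha V^2+M|g(u^+)-g(u)|.\tag{6}$$

Now put $\Phi=g+\varepsilon E$. Here $\varepsilon>0$ is so small that $\varepsilon M\le1$, $\varepsilon|E|\le\gamma$ on $D$, and $\varepsilon E$ has Lipschitz constant at most $\gamma/(2R)$.

Since $\langle\nabla g(u),v\rangle\ge0$, the Hölder condition gives $g(u^+)-g(u)\le L(\alpha V)^{1+\nu}$. By (6),
$$\Phi(u^+)-\Phi(u)\le2L(\alpha V)^{1+\nu}-\tfrac\varepsilon2\alpha V^2.$$
The right side is positive only if $V^{1-\nu}<4L\alpha^\nu/\varepsilon$, and it is then at most a constant times $\alpha^p$. This proves 1. Assertion 2 follows from
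$$g(x)-g(u)\ge\langle\nabla g(u),x-u\rangle\ge(\gamma/R)\|x-u\|.\qquad∎$$

**Theorem III.2.** *Let $F$ satisfy (A1)–(A4) and let $f$ be a $\kappa$-contraction. Let $S_n$ be $\rho_n$-strongly quasi-nonexpansive with $0<\rho_n\le1$; for $S_n\in\mathfrak T$ take $\rho_n=1$. Assume condition (Z) and*
$$\mathfrak F:=\bigcap_n\mathrm{Fix}(S_n)\cap EP(F)\neq\emptyset.$$
*Suppose that the problem lies in one of the classes (a)–(d), with exponent $p$, and that $\alpha_n\in[0,1]$ and $r_n>0$ satisfy:*

1. *$\alpha_n/\rho_n\to0$ and $\sum\alpha_n=\infty$;*
2. *$\sum r_n=\infty$;*
3. *$\alpha_n^p/r_n\to0$, and in class (c) this sequence is nonincreasing.*

*Then the sequence (1) converges strongly to the point $z=P_{\mathfrak F}f(z)$.*

*Proof:* The set $\mathfrak F$ is closed and convex, so $z$ exists and is unique. Use the notation (3), and put
$$e_n=\|x_n-z\|^2,\qquad D_n=e_n-\|y_n-z\|^2,\qquad m_n=\|f(x_n)-y_n\|.$$

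**Step 1.** We derive a basic inequality and show that $\{x_n\}$ is bounded.

The definition of $u_n$ and (A2) give $\langle x_n-u_n,u_n-z\rangle\ge-r_nF(u_n,z)\ge0$. Hence
$$D_n\ge\|x_n-u_n\|^2+\rho_n\|u_n-y_n\|^2-2r_nF(u_n,z)\ge\tfrac{\rho_n}2\|x_n-y_n\|^2.\tag{7}$$
In particular, $2\langle x_n-y_n,y_n-z\rangle=D_n-\|x_n-y_n\|^2\ge-\|x_n-y_n\|^2$. By (2),
$$2\langle d_n,y_n-z\rangle\le2\langle f(x_n)-y_n,y_n-z\rangle+m_n\|x_n-y_n\|.$$
The contraction property and (7) give
$$\langle f(x_n)-y_n,y_n-z\rangle\le-\mu e_n+D_n+\langle f(z)-z,y_n-z\rangle,$$
$$\alpha_nm_n\|x_n-y_n\|\le\tfrac14D_n+2\alpha_n^2m_n^2/\rho_n.$$
Expand $\|y_n-z+\alpha_nd_n\|^2$ and use $\|d_n\|\le m_n$. Once $\alpha_n\le1/8$, we get
$$e_{n+1}\le(1-2\mu\alpha_n)e_n-\tfrac12D_n+2\alpha_n\langle f(z)-z,y_n-z\rangle+3\alpha_n^2m_n^2/\rho_n.\tag{8}$$
Here $\|y_n-z\|\le\sqrt{e_n}$ and $m_n\le2\sqrt{e_n}+\|f(z)-z\|$. Since $\alpha_n/\rho_n\to0$, there is a constant $C_3$ with $e_{n+1}\le(1-\mu\alpha_n)e_n+C_3\alpha_n$ for large $n$. Thus $x_n,u_n,y_n,d_n$ are bounded, and the last term of (8) is $o(\alpha_n)$.

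**Step 2.** In class (d), we show that $g(u_n)\to\min g$.

Normalize $\min g=0$. We have $x_n=u_n+r_n\nabla g(u_n)$. Put $u_n^+=u_n-\alpha_nv(u_n)$. Since projections and $f$ are nonexpansive, $\|x_{n+1}-u_n^+\|\le\alpha_n\|x_n-u_n\|$.

Fix $\gamma>0$ and apply Lemma III.1 on a ball containing all $x_n,u_n,u_n^+$. Let $n$ be large. If $g(u_n)\ge\gamma$, then $\|x_n-u_n\|\ge\gamma r_n/R$, and condition 3 gives
$$\Phi(x_{n+1})\le\Phi(x_n)-\left(\tfrac\gamma{2R}-\alpha_n\mathrm{Lip}\,\Phi\right)\|x_n-u_n\|+C_0\alpha_n^p\le\Phi(x_n)-\tfrac{\gamma^2}{4R^2}r_n.$$
If $g(u_n)<\gamma$, then $\Phi(x_{n+1})\le3\gamma$, because $\|x_{n+1}-u_n\|\to0$.

The second case occurs infinitely often, since $\Phi$ is bounded and $\sum r_n=\infty$. So $\Phi(x_n)\le3\gamma$ for all large $n$, and then $g(u_n)\le g(x_n)\le4\gamma$. As $\gamma$ is arbitrary, $g(u_n)\to0$.

**Step 3.** We prove convergence in classes (a), (b) and (d).

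Put $\sigma_n=2\langle f(z)-z,y_n-z\rangle-D_n/(2\alpha_n)$ if $\alpha_n>0$, and $\sigma_n=0$ otherwise. By (8) and Lemma II.4, it suffices to prove $\limsup\sigma_n\le0$.

Suppose that $\sigma_n\ge\sigma>0$ along a subsequence. There $D_n=O(\alpha_n)$, and we may assume $y_n\rightharpoonup w$. By (7), $\|u_n-S_nu_n\|\to0$ along the subsequence. So $u_n\rightharpoonup w$, and $w\in\bigcap_n\mathrm{Fix}(S_n)$ by condition (Z). Moreover $w\in EP(F)$:

- In (a), (7) gives $\|x_n-u_n\|/r_n=O(\sqrt{\alpha_n}/r_n)\to0$, and Lemma II.3 applies.
- In (b), (7) gives $g(u_n)-g(z)=O(\alpha_n/r_n)\to0$, and $g$ is weakly lower semicontinuous.
- In (d), the same conclusion follows from Step 2.

Hence $w\in\mathfrak F$ and $\sigma\le2\langle f(z)-z,w-z\rangle\le0$, a contradiction.

**Step 4.** We prove convergence in class (c).

Here $y_n=u_n$. Fix $t>0$, and put $q=T_tf(z)$ and $\epsilon_n=\alpha_n/r_n$. Lemma II.3 and $\|x_{n+1}-u_n\|=O(\alpha_n)$ give
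$$\begin{aligned}2\alpha_n\langle f(z)-q,u_n-q\rangle&\le2t\epsilon_n\langle x_n-u_n,u_n-q\rangle\\&\le t\epsilon_n\left(\|x_n-q\|^2-\|x_{n+1}-q\|^2\right)+o(\alpha_n).\end{aligned}$$
Since $\|q-z\|\le\|f(z)-z\|$, the inner product on the left differs from $\langle f(z)-z,u_n-z\rangle$ by at most $C_4\|q-z\|$, with $C_4$ independent of $n$ and $t$. Put $\tilde e_n=e_n+t\epsilon_n\|x_n-q\|^2$. As $\epsilon_n$ decreases to zero, (8) yields
$$\tilde e_{n+1}\le(1-2\mu\alpha_n)\tilde e_n+2C_4\alpha_n\|q-z\|+o(\alpha_n).$$
Thus $\limsup e_n\le C_4\|q-z\|/\mu$. By Lemma II.3, $q\to z$ as $t\to\infty$. ∎

We now state the lower bounds. Call the parameters $\alpha_n\in(0,1]$ and $r_n>0$ *regular* if $\alpha_n\to0$, $\alpha_{n+1}/\alpha_n\to1$, and all the ratios $\alpha_{n+1}/\alpha_n$ and $r_{n+1}/r_n$ lie in $[1/2,1]$.

**Theorem III.3.** *Fix one of the classes (a)–(d), with exponent $p$. Suppose that $\sum r_n<\infty$, or that the parameters are regular and $r_n/\alpha_n^p$ is nonincreasing. Then there are a problem in that class with $\mathfrak F=\{0\}$ and a starting point for which (1) does not converge to $0$. One can take $C=H=\mathbb R^2$, $f$ constant, and all $S_n$ equal to one linear orthogonal projection.*

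*Proof:* If $\sum r_n<\infty$, take $g(x)=\frac12\|x\|^2$, $S_n=I$ and $f\equiv x_1=(1,0)$. This problem lies in all four classes. By induction $d_n=0$, so $x_n\to x_1\prod_k(1+r_k)^{-1}\neq0$. The remaining cases are Examples IV.1–IV.3 below. ∎

**Corollary III.4.** *Let $\alpha_n=n^{-a}$ and $r_n=n^{-b}$, where $0<a\le1$ and $b\ge0$. Consider the problems of one class (a)–(d) with $S_n\in\mathfrak T$, condition (Z) and $\mathfrak F\neq\emptyset$. Scheme (1) converges strongly to a point of $\mathfrak F$ for all these problems, all contractions and all starting points if and only if*
$$b\le1\quad\text{and}\quad b<pa.$$

*Proof:* Sufficiency is Theorem III.2. If $b>1$, then $\sum r_n<\infty$. If $pa\le b\le1$, the parameters are regular and $r_n/\alpha_n^p$ is nonincreasing. In both cases Theorem III.3 applies. ∎

**Remark III.5.** Without the projection, the exponent in (d) cannot exceed 1. Take $H=\mathbb R$, $g(x)=x^2/2$, $f\equiv1$ and $r_n\le\alpha_n$. The iteration is $x_{n+1}=\alpha_n+\frac{1-\alpha_n}{1+r_n}x_n$, which preserves the inequality $x_n\ge1/2$.

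For example, let $\nu=1/2$ and $r_n=1/n$. Among the weights $n^{-a}$ with $0<a\le1$, scheme (1) admits exactly those with $a>1/3$. The unprojected scheme admits none.

## IV. Examples

In Examples IV.1–IV.3 the parameters are regular, $\sum r_n=\infty$, and $r_n/\alpha_n^p$ is nonincreasing. In particular, $r_n\le\Lambda\alpha_n^p$ for some $\Lambda>0$. In these three examples $C=H=\mathbb R^2$.

**Example IV.1** (class (d)). Let $\varphi(\xi)=\xi^2/2$ for $|\xi|\le1$, and $\varphi(\xi)=|\xi|-1/2$ otherwise. Take
$$g(\xi,\eta)=\varepsilon\Big(\varphi(\xi)+\frac{k}{1+\nu}|\eta|^{1+\nu}\Big),\qquad f\equiv(2,0).$$
This function is convex, its gradient is $\nu$-Hölder, and its only minimizer is $0$. We choose $k$, $\varepsilon$ and $x_1$ so that the first coordinate of $x_n$ never falls below 1.

*Constants.* Put $\bar Y=(\nu^\nu(1-\nu)^{1-\nu})^{1/3}\in(1/2,1)$. Choose $n_0$ with
$$\alpha_n(1+\alpha_n)/\alpha_{n+1}\le1/\bar Y\qquad(n\ge n_0).$$
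Choose $\delta>0$ so small that $8\delta^{1-\nu}\le1-\bar Y$ and that the sequence $\delta_1=\delta$, $\delta_{n+1}=8\delta_n^\nu$ satisfies $\delta_n\le\bar Y$ for $n\le n_0$. Put $k=\sqrt\delta/2$; then $1-2k^2\ge\bar Y$. The sequence $\lambda_n=r_n/\alpha_n$ is nonincreasing. Choose $\varepsilon>0$ with
$$\varepsilon\lambda_1\le\delta,\qquad\varepsilon\Lambda\le\tfrac14k^2(k\delta/2)^{p-1}.\tag{9}$$

*Invariant.* Write $u_n=(2-\ell_n,\pm w_n)$ with $w_n\ge0$, and set
$$s_n=kw_n^\nu,\qquad Y_n=\frac{w_n^{1-\nu}}{k\alpha_n\ell_n}.$$
Choose $u_1$ with $\ell_1=1$ and $Y_1=\delta$, and put $x_1=u_1+r_1\nabla g(u_1)$. We prove by induction that
$$\varepsilon\lambda_n/\delta\le\ell_n\le1,\qquad\delta\le Y_n\le\bar Y,\qquad Y_n\le\delta_n\ \text{ if }n\le n_0.\tag{10}$$
This holds for $n=1$. Assume it for $n$. Then
$$w_n=Y_n\alpha_n\ell_ns_n,\qquad s_n^2=k^2(k\alpha_n\ell_nY_n)^{p-1}\le k^2.$$
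We have $\nabla g(u_n)=\varepsilon(1,\pm s_n)$ and $\ell_n>s_nw_n$, so the constraint in (3) is active. It gives
$$d_n=q_n(s_n,\mp1),\qquad q_n=\frac{\ell_ns_n+w_n}{1+s_n^2}\in\left[\tfrac12\ell_ns_n,\,2\ell_ns_n\right].$$
The next resolvent step yields
$$\ell_{n+1}=\ell_n-\alpha_ns_nq_n+\varepsilon r_{n+1},\qquad w_{n+1}+\varepsilon kr_{n+1}w_{n+1}^\nu=|W_n|,\tag{11}$$
where $W_n=\alpha_nq_n-w_n$. The first formula is valid provided its right side is at most 1, which we check now.

*First coordinate.* If $\ell_n\le1/2$, that right side is at most $1/2+\delta\le1$. If $\ell_n\ge1/2$, then (9) gives
$$\alpha_ns_nq_n\ge\tfrac14\alpha_ns_n^2\ge\tfrac14k^2(k\delta/2)^{p-1}\alpha_n^p\ge\varepsilon r_{n+1}.$$
So $\ell_{n+1}\le1$ in both cases. Since $2k^2=\delta/2$ and $\alpha_{n+1}\ge\alpha_n/2$,
$$\ell_{n+1}\ge(1-2k^2\alpha_n)\ell_n+\varepsilon\lambda_{n+1}\alpha_{n+1}\ge\varepsilon\lambda_{n+1}/\delta.$$
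This estimate and $\varepsilon r_{n+1}\le\varepsilon\lambda_n\le\ell_n$ also give $\bar Y\ell_n\le\ell_{n+1}\le2\ell_n$.

*Second coordinate.* We have
$$W_n=\frac{w_n}{Y_n}\left(\frac{1+\alpha_nY_n}{1+s_n^2}-Y_n\right).$$
The bracket lies between $(1-\bar Y)/2$ and $1+\alpha_n-Y_n$. Also, the maximum of $Y^\nu(c-Y)^{1-\nu}$ on $[0,c]$ is $c\bar Y^3$. Therefore $W_n>0$ and
$$4\delta\le\delta^\nu\,\frac{1-\bar Y}2\le\frac{W_n^{1-\nu}}{k\alpha_n\ell_n}\le\min\{2Y_n^\nu,\,(1+\alpha_n)\bar Y^3\}.\tag{12}$$
Since $w_{n+1}\le W_n$, we get $Y_{n+1}\le8Y_n^\nu$ for every $n$, and $Y_{n+1}\le\bar Y$ for $n\ge n_0$. These give the upper bounds on $Y_{n+1}$ in (10).

For the lower bound, let $w_*=(k\alpha_{n+1}\ell_{n+1}\delta)^{1/(1-\nu)}$. The lower bound on $\ell_{n+1}$ gives $\varepsilon kr_{n+1}w_*^\nu\le w_*$. By (12),
$$(2w_*)^{1-\nu}\le4\delta k\alpha_n\ell_n\le W_n^{1-\nu}.$$
Thus $w_*+\varepsilon kr_{n+1}w_*^\nu\le W_n$. By (11), $w_{n+1}\ge w_*$, that is, $Y_{n+1}\ge\delta$.

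This proves (10). The first coordinate of $x_n$ is therefore $2-\ell_n+\varepsilon r_n\ge1$ for every $n$.

**Example IV.2** (classes (a) and (b)). Put $\theta=10^{-3}$ and $h=10^{-5}$. Take
$$S_n(\xi,\eta)=(\xi,0),\qquad f\equiv(1,h),\qquad x_1=(1,0).$$
For (a), let $F(x,y)=\langle Ax,y-x\rangle$ with $A(\xi,\eta)=\varepsilon(\eta,-\xi)$. For (b), let $g(x)=\varepsilon\|x\|^2/2$. In both cases $\mathfrak F=\{0\}$ and
$$S_nT_{r_n}(\xi,\eta)=(\xi-\gamma_n\xi-\beta_n\eta,\,0).$$
With $t_n=\varepsilon r_n$, the coefficients are
$$\text{(a)}\ \ \gamma_n=\frac{t_n^2}{1+t_n^2},\ \ \beta_n=\frac{t_n}{1+t_n^2};\qquad\text{(b)}\ \ \gamma_n=\frac{t_n}{1+t_n},\ \ \beta_n=0.$$
For sufficiently small $\varepsilon>0$ and all $n$, they satisfy
$$0\le\beta_n\le\sqrt{\gamma_n},\qquad0<\gamma_n\le h^2\alpha_n,\qquad\gamma_n\le4\gamma_{n+1}.$$

Write $x_n=(\xi_n,\eta_n)$, $N_n=\gamma_n\xi_n+\beta_n\eta_n$ and $\ell_n=1-\xi_n+N_n$. Then
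$$x_{n+1}=(1-\ell_n,0)+\alpha_nd_n,$$
where $d_n$ is the projection of $(\ell_n,h)$ onto $\{d:\langle d,(N_n,\eta_n)\rangle\le0\}$. We prove that, for odd $n$,
$$1-\theta\le\xi_n\le1,\qquad-\tfrac12\sqrt{\gamma_n}\le\eta_n\le36h\gamma_n.\tag{13}$$
This holds for $n=1$. Assume it for some odd $n$.

*Odd step.* We have $0.4\gamma_n\le N_n\le2\gamma_n$ and $0<\ell_n\le\theta+2h^2\alpha_n\le2\theta$. Write $d_n=(d',d'')$. By (2), $d'\le\ell_n$ and
$$d'(\ell_n-d')=d''(d''-h)\ge-h^2/4,$$
so $d'\ge-h/2$. If $\eta_n\le0$, then (2) gives $d''\ge h$. Otherwise $s=\eta_n/N_n\le90h$ and $d''=(h-s\ell_n)/(1+s^2)\ge h/2$. Also $d''\le\|(\ell_n,h)\|\le1$. Hence, for $m=n+1$,
$$0\le1-\xi_m\le\theta+h\alpha_n,\qquad h\alpha_n/2\le\eta_m\le\alpha_n.$$

*Even step.* The number $\sigma=N_m/\eta_m$ satisfies
$$0<\sigma\le\frac{2\gamma_m}{h\alpha_m}+\sqrt{\gamma_m}\le3\sqrt{\gamma_m/\alpha_m}\le3h.$$
Thus $0<\ell_m\le\theta+4h\alpha_n\le\theta+8h\alpha_m\le2\theta$. The constraint is active, and
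$$d_m=\frac{\ell_m-\sigma h}{1+\sigma^2}\,(1,-\sigma).$$
It follows that
$$-12\theta\sqrt{\gamma_{m+1}}\le-\alpha_m\sigma\ell_m\le\eta_{m+1}\le\alpha_m\sigma^2h\le36h\gamma_{m+1},$$
$$0\le1-\xi_{m+1}\le(1-\alpha_m/2)\ell_m+h\alpha_m\le\theta-\alpha_m(\theta/2-9h)\le\theta.$$
This proves (13), so $x_n\not\to0$.

In case (b), the same iterates arise from $S_n=I$ and $C=\mathbb R\times\{0\}$. Hence the assumption $C=H$ in class (d) cannot be dropped.

**Example IV.3** (class (c)). Identify $\mathbb R^2$ with $\mathbb C$. Take $F(x,y)=\langle ix,y-x\rangle$, $S_n=I$ and $f\equiv1$, so that $\mathfrak F=\{0\}$. We show that $x_n\not\to0$ for every starting point.

The scheme is
$$u_n=\frac{x_n}{1+ir_n},\qquad x_{n+1}=(1-\alpha_n)u_n+\alpha_nP_n.$$
Here $P_n=1$ if $\operatorname{Im}u_n\ge0$. Otherwise $P_n$ is the projection of $1$ onto the line $\mathbb Ru_n$. Put
$$\Sigma(\phi)=\{se^{i\vartheta}:s\ge0,\ -\phi\le\vartheta\le\pi\}.$$
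If $0\le\phi\le\pi/3$ and $u_n\in\Sigma(\phi)$, then in both cases
$$\operatorname{Re}P_n\ge\tfrac14,\qquad x_{n+1}\in\Sigma(\phi),\qquad u_{n+1}\in\Sigma(\phi+r_{n+1}).\tag{14}$$

We claim that $u_n\in\Sigma(\pi/6)$ infinitely often. Otherwise $\operatorname{Im}u_n<0$ for all large $n$, and the line $\mathbb Ru_n$ turns clockwise through $\arctan r_{n+1}$ at step $n$. These angles tend to zero and have infinite sum. So at arbitrarily late times the line has a direction in $[-\pi/6,0]$. Such a line lies in $\Sigma(\pi/6)$, a contradiction.

Suppose now that $x_n\to0$. Take a large $m$ with $u_m\in\Sigma(\pi/6)$, and $j>m$ with $1/4\le\sum_{n=m}^jr_n\le1/2$. By (14), $u_n\in\Sigma(\pi/3)$ for $m\le n\le j$. For these $n$,
$$\operatorname{Re}(x_{n+1}-x_n)\ge\alpha_n\left(\tfrac14-(1+\Lambda)|u_n|\right)\ge\frac{r_n}{8\Lambda}.$$
Summing gives $\operatorname{Re}(x_{j+1}-x_m)\ge1/(32\Lambda)$, which contradicts $x_n\to0$.

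The last example concerns condition 1 of Theorem III.2. It shows that $\alpha_n/\rho_n\to0$ cannot be replaced by $\alpha_n\to0$ and $\alpha_n=O(\rho_n)$.

**Example IV.4.** Let $\alpha_n>0$ decrease to zero, and let $0\le\rho_n<1$ with $\rho_n\le\Lambda\alpha_n$. Take $C=H=\mathbb R$, $F=0$, $f\equiv1$, $x_1=-1$ and
$$S_nx=-c_nx,\qquad c_n=\frac{1-\rho_n}{1+\rho_n}.$$
These mappings are nonexpansive and $\rho_n$-strongly quasi-nonexpansive. They satisfy condition (Z), and $\mathfrak F=\{0\}$. The iterates alternate in sign, and for odd $n$,
$$|x_{n+2}|=c_{n+1}\big(c_n|x_n|+\alpha_n\max\{0,1-c_n|x_n|\}\big).$$
If $x_n\to0$, then $|x_{n+2}|\ge(1-4\Lambda\alpha_n)|x_n|+\alpha_n/2>|x_n|$ for all large odd $n$, which is impossible.

In particular, taking $\rho_n=0$ shows that the theorem of [1] does not extend to nonexpansive mappings, although the unprojected viscosity method handles them [4].

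## V. Conclusion

For power-type parameters, we found the exact range in which scheme (1) converges for each of four classes of problems. The half-space leaves the exponents $1/2$ and $1$ in place in classes (a)–(c). For unconstrained convex minimization with a $\nu$-Hölder gradient, it raises the exponent to $(1+\nu)/(1-\nu)$. Each borderline case $b=pa$ fails already in the plane. The lower bounds on the exponents assume regular parameters; we do not claim a necessary and sufficient condition for arbitrary oscillating sequences.
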